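# Anchor Ladders: Minimax Continuous Model Evaluation via Online Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative evaluation makes a new model cheap to score by borrowing from densely evaluated anchor models, but it treats those anchors as free. We study a long sequence of evaluations in which every score is paid for, there is no initial history, and each model can be run only until its successor arrives. For $M$ models and $n$ evaluations per model on average, we show that the minimax mean squared error is of order $r/(Mn)+\tau_n/n$. Here $r$ is the effective rank of the scores, and $\tau_n$ is the share of their variance outside the first $n$ principal components. The bounds match up to constants for power-law spectra, and up to a further factor $\log M$ in the index of $\tau$ for every spectrum. When a residual around a low-rank matrix dominates the error, we obtain the exact leading constant. The lower bound allows any model to be rerun at any time. The upper bound comes from a one-pass, polynomial-time rule for refreshing anchors, with exactly unbiased estimates and finite-sample confidence intervals. Masks chosen independently of the scores can be polynomially worse, whatever estimator is used.

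## 1 Introduction

Model development produces a stream of related checkpoints, and each has to be evaluated. CollabEval, introduced by Fisch et al. [1], imputes a new model's missing scores from *anchor models* with dense historical scores, and uses the imputations as control variates. Fisch et al. attribute the resulting gains to the decaying spectrum of the score matrix. They remark in a footnote that a real pipeline would have to refresh its anchors from time to time.

This leaves the total cost of the pipeline undetermined. Anchors are its most expensive rows. The decision to create one must be made before the later models are seen, and retired checkpoints often cannot be rerun. Which models should become anchors, and on how many prompts? Once anchors are paid for, how much accuracy does a given spectrum buy?

We answer these questions with an *anchor ladder*, a nested sequence of prompt pools in which each pool has its own anchors. A new model descends the ladder. At each level its scores are imputed and spot-checked, and a failed check makes it an anchor for that pool. Its estimate combines one control variate from each level that it passed.

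We then show that no evaluator does substantially better in the worst case over a given spectrum, even with simultaneous access to all models. The analysis assumes only bounded scores and i.i.d. prompts. It needs no incoherence, noise model or stability condition, and the models may arrive in any fixed order.

> **Summary of main contributions.** We determine the finite-sample minimax error of collaborative evaluation from the spectrum of the scores, with anchor costs included. A single pass attains it, up to the logarithm noted above. For eigenvalues that decay like $m^{-\gamma}$ and a long stream, the optimal error is $n^{-\gamma}$. Classical evaluation gives $n^{-1}$, and no score-independent mask can beat $n^{-2+1/\gamma}$.

## 2 Related work

CollabEval builds on prediction-powered inference [2] and proves asymptotic coverage under a stability assumption. Wu et al. [3] and Hsu and Shekhar [4] choose a new model's prompts adaptively, given historical data that is not charged to the budget. Tolochinsky et al. [5] use low-rank predictions to identify the best model. MultiPPI [6] finds the minimax allocation over subsets of models when the covariance is known, and otherwise estimates the covariance from fully labeled samples. Berrett [7] gives the asymptotic efficiency bound for prescribed missingness patterns. In our setting the covariance must be learned within the budget, and $M$ may be far larger than $n$. To our knowledge, matching finite-sample bounds were not known in this setting, even offline.

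Adaptive and life-long matrix completion [8, 9] also test each arriving vector and read it in full if it looks new. They aim to recover the matrix, and assume incoherence. We estimate only row means, which lets us read most anchors on small pools.

Several of our ingredients are established:

- Nested control variates come from multilevel and multifidelity Monte Carlo [10, 11].
- Promotion with probability proportional to an error follows Meyerson [12].
- Reweighted rows and the log-determinant potential come from online ridge leverage sampling [13], which sees each row in full before deciding whether to keep it.
- Our imputation step adapts the iterated importance sampling of [14, 15], where the singular functions are known in advance.

The new step is to make these ingredients supply one another's inputs from a few entries per row, without introducing bias.

## 3 Background

Let $s$ be a model's score vector and $y$ a prediction of it. Given a large pool of prompts $D$ and a random subsample $D'$, the control variate estimator is

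$$\operatorname{mean}_{D'}(s)-\big(\operatorname{mean}_{D'}(y)-\operatorname{mean}_{D}(y)\big).\tag{1}$$

It is unbiased whenever $y$ is built without reference to which prompts of $D$ fall in $D'$. Its variance is roughly $\operatorname{Var}(s)/|D|+\operatorname{Var}(s-y)/|D'|$.

**Why one pool is restrictive.** The first term calls for a large pool, and the second for many anchors. With a single pool, the anchor cost is the product of these two numbers.

## 4 Continuous Model Evaluation via Anchor Ladders

Section 4.2 defines the problem, Section 4.3 gives the estimator, and Section 4.4 gives its intervals. Formal statements are in Appendix A and proofs are in Appendix B.

### 4.1 A motivating example

Suppose that prompt difficulty is uniform on $[0,1]$, and that checkpoint $i$ solves the prompts of difficulty below $i/(M+1)$. With $d$ evenly spaced anchors, the residual variance is about $1/d$. A total budget of $Mn$ lets those anchors cover about $Mn/d$ prompts. The error of (1) is then about $d/(Mn)+1/(dn)$, which is at best $1/(n\sqrt M)$.

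It is better to run a few anchors on very many prompts, more anchors on fewer prompts, and so on. The eigenvalues in this example decay like $m^{-2}$, and our results give error $O\big(n^{-2}+\ln^2M/(Mn)\big)$.

### 4.2 Setting

The columns of the score matrix $S$ are i.i.d. draws from an unknown distribution $P$ on $[0,1]^M$. Row $s_i$ holds the scores of model $i$, whose mean is $\theta_i$. A fixed benchmark is covered by drawing its prompts with replacement. As in [1], the models do not depend on the evaluation data.

An *evaluator* chooses a finite number of columns and reads entries, possibly adaptively and at random. Its *cost* is the number of entries read, and its *risk* is $M^{-1}\sum_i\mathbb E(\hat\theta_i-\theta_i)^2$. We consider three kinds.

- An **offline** evaluator may read any entry at any time.
- A **streaming** evaluator reads only row $i$ at step $i$, and reports $\hat\theta_i$ before step $i+1$.
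- A **blind** evaluator is offline, but its mask is independent of the prompts and scores. This includes the IID and paired masks of [1].

For a class of distributions, let $R_{\rm off}(n)$, $R_{\rm str}(n)$ and $R_{\rm blind}(n)$ be the corresponding minimax risks. Each is taken over evaluators whose expected cost is at most $Mn$ throughout the class.

A *profile* is a sequence $p_1\ge\dots\ge p_M\ge0$ with sum one. The class $\mathcal P(p)$ contains every $P$ whose $m$-th largest covariance eigenvalue is at most $Mp_m$, for all $m$. Every nonconstant $P$ belongs to the class of its own explained-variance profile. We write

$$r=\Big(\sum_m\sqrt{p_m}\Big)^2,\qquad \tau_d=\sum_{m>d}p_m .$$

### 4.3 The anchor ladder

The parameters are integers $N\ge n\ge1$, a threshold $\lambda>0$ and a tolerance $\delta\in(0,1/2]$. Let $K\ge0$ be the least integer with $4^K\lambda\ge M$ and $2^KN\ge n^2$. For $k=0,\dots,K$, set

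$$N_k=2^{K-k}N,\qquad \lambda_k=4^{K-k}\lambda .$$

The pool $D_0$ contains $N_0$ prompts. To form $D_{k+1}$, split $D_k$ into consecutive pairs and keep one prompt from each pair by an independent fair coin. Write $\langle v\rangle_k$ for the average of $v$ over $D_k$, and $\|v\|_k^2=\langle v^2\rangle_k$. Level $k$ stores an $N_k\times N_k$ matrix $\Gamma_k$, initially zero. Vectors used at level $k$ are restricted to $D_k$.

A *spot check* of a prediction $y$ at level $k$ draws $j$ uniformly from $D_k$, reads $s_j$, and raises an alarm with probability $(s_j-y_j)^2$.

When a model with row $s$ arrives, set $y^{(-1)}=0$. For $k=0,1,\dots,K$, perform the following steps with fresh randomness.

1. **Impute.** Let $H=\Gamma_k(\Gamma_k+\lambda_kI)^{-1}$, with columns $H_j$. Read each $s_j$, $j\in D_k$, independently with probability $q_j=\min\{1,8\delta^{-2}H_j^\top H_j\}$. Set
$$\tilde y=Hy^{(k-1)}+\sum_{j\text{ selected}}\frac{s_j-y^{(k-1)}_j}{q_j}\,H_j ,$$
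and let $y^{(k)}$ be $\tilde y$ clipped to $[0,1]$.
2. **Check.** Make a Poisson number of spot checks of $y^{(k)}$, with mean $1/(\delta\lambda_k)$.
3. **Promote.** If there is an alarm, read $s$ on all of $D_k$. Compute the probability that step 2 had of raising an alarm, $\pi=1-\exp\big(-\|s-y^{(k)}\|_k^2/(\delta\lambda_k)\big)$. Add $ss^\top/(\pi N_k)$ to $\Gamma_k$, set $T=k$, and stop.

If the model is never promoted, set $T=K+1$ and read it on $n$ prompts drawn uniformly with replacement from $D_K$. Denote their average by $\langle\cdot\rangle_{K+1}$, and put $N_{K+1}=n$. In every case, report

$$\hat\theta=\langle s\rangle_T-\sum_{k=0}^{T-1}\big(\langle y^{(k)}\rangle_{k+1}-\langle y^{(k)}\rangle_k\big).\tag{2}$$

The running time is polynomial in $M$, $N_0$ and $1/(\delta\lambda)$. No level uses information from the levels below it, which is why (2) is unbiased although anchors and prompts are chosen adaptively.

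### 4.4 Confidence interval estimation

Fix $\varepsilon\ge2/n$. At each level $k<T$, make a further Poisson number of spot checks of $y^{(k)}$, with mean $2/(\varepsilon^2N_{k+1})$. These checks do not cause promotions. If $Y$ is their total number of alarms, report

$$\mathcal C_\alpha=\big[\hat\theta\pm\varepsilon\,(Y+\ln(3/\alpha))\big].\tag{3}$$

**Theorem 1 (Validity and optimality of the ladder: Informal).** *For every $P$ and every choice of parameters, (2) is unbiased and (3) has coverage at least $1-\alpha$. When tuned to a profile, the ladder has risk of order $r/(Mn)+\tau_n/n$, up to a factor $O(\log M)$ in the index of $\tau$. Every offline evaluator has worst-case risk at least of order $r/(Mn)+\tau_{6n}/n$.*

## 5 Results

**Rates.** The term $r/(Mn)$ is the cost of estimating the means of the shared factors, and the whole stream pays it jointly. The term $\tau_n/n$ arises because a model seen on $n$ prompts can reveal only about $n$ of its own loadings. In the following cases the bounds match up to constants (Corollary A.4).

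| Profile | $R_{\rm off}(n)\asymp R_{\rm str}(n)$ | Lower bound on $R_{\rm blind}(n)$ |
|---|---|---|
| $p_m\propto m^{-\gamma}$, $1<\gamma<2$ | $n^{-\gamma}+M^{1-\gamma}/n$ | $n^{-2+1/\gamma}$ |
| $p_m\propto m^{-2}$ | $n^{-2}+\ln^2M/(Mn)$ | $n^{-3/2}$ |
| $p_m\propto m^{-\gamma}$, $\gamma>2$ | $n^{-\gamma}+1/(Mn)$ | $n^{-2+1/\gamma}$ |
| Uniform on $d$ components, $n\ge Cd\ln M$ | $d/(Mn)$ | $d/n^2$ |

**Effect of the sampling strategy.** The last column follows from Proposition A.6, for $C_\gamma\le n\le M$ in the power-law rows. In that range blind masks are polynomially suboptimal for every $\gamma>1$. A better completion algorithm cannot close this gap.

**Effect of starting without anchors.** Suppose that the best rank-$d$ approximation leaves average residual variance $\sigma^2$. An oracle given the $d$ factors, their means and all loadings could use them as control variates, with risk $\sigma^2/n$. The ladder starts with none of these. It attains $(1+o(1))\sigma^2/n$, with anchors charged to the budget, once $n\gg d\ln(1/\sigma^2)$ and $M\gg d/\sigma^2$. This constant is optimal (Theorem A.5).

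**Model comparisons.** The differences $\hat\theta_i-\hat\theta_{i'}$ are also unbiased. Their mean squared error, averaged over all ordered pairs, is at most twice the risk.

## 6 Conclusion

Collaborative evaluation needs neither a pre-existing anchor set nor access to retired models. Promoting models when spot checks fail, on pools of several sizes, attains the offline minimax rate in one pass, up to a logarithm in the spectral cutoff.

We have not removed that logarithm for spectra with abrupt drops. The optimal tuning uses the profile, although validity does not. The error and cost bounds are in expectation and averaged over models, and we have not tested the method empirically. Models developed in response to earlier estimates are outside the analysis.

## Appendix A: Theoretical results

Throughout, $M\ge2$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter.

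### A.1 Guarantees for every distribution

Let $\mu_1\ge\dots\ge\mu_M$ be the eigenvalues of the second-moment matrix $G=\operatorname{Cov}(P)+\theta\theta^\top$. Note that $\operatorname{tr}G\le M$. Define

$$L(\lambda)=\sum_m\ln\Big(1+\frac{\mu_m}{\lambda}\Big),\qquad W(\lambda)=\sum_m\min\Big\{\sqrt{\mu_m},\frac{\mu_m}{\sqrt\lambda}\Big\}.$$

**Theorem A.1 (Error and cost).** *For every $P$, the estimates (2) are unbiased, and*

$$\sum_i\operatorname{Var}(\hat\theta_i)\le(1+6\delta)\frac{\lambda L(\lambda)}{n}+C\frac{\sqrt\lambda\,W(\lambda)}{N},\tag{4}$$

$$\mathbb E[\text{cost}]\le M\Big(n+\frac{11L(\lambda)}{\delta^2}+\frac{2}{\delta\lambda}\Big)+C\frac{N\,W(\lambda)}{\delta\sqrt\lambda}.\tag{5}$$

**Theorem A.2 (Coverage and length).** *For every $P$ and every model $i$, the interval (3) contains $\theta_i$ with probability at least $1-\alpha$. The additional expected cost is at most $2n$ per model. If $M\varepsilon^2$ is at least the right side of (4), the expected half-length, averaged over models, is at most $\varepsilon(2+\ln(3/\alpha))$.*

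### A.2 Minimax optimality

For a profile $p$, let $\rho_n>0$ be the solution of $\sum_m\ln(1+p_m/\rho_n)=n$.

**Theorem A.3 (Minimax risk).** *For every profile $p$ and every integer $n\ge1$, on the class $\mathcal P(p)$,*

$$R_{\rm off}(n)\ge c\Big(\frac r{Mn}+\frac{\tau_{6n}}n\Big),\qquad R_{\rm str}(Cn)\le C\Big(\frac r{Mn}+\rho_n\Big).$$

*Moreover, $\rho_n\le4(\tau_d+1/M)/n$ for $d=\lfloor n/(2\ln M)\rfloor$.*

Since $r\ge1$, the term $1/M$ in the last bound is absorbed by $r/(Mn)$.

**Corollary A.4 (Matching rates).** *If $p_m\propto m^{-\gamma}$ with $\gamma>1$, then*

$$R_{\rm off}(n)\asymp_\gamma R_{\rm str}(n)\asymp_\gamma n^{-\gamma}+\frac r{Mn}.$$

*If $p$ is uniform on $d$ components and $n\ge Cd\ln M$, both risks are of order $d/(Mn)$.*

**Theorem A.5 (Exact constant).** *Let $d\ge1$ and $0<\sigma\le1/2$. Consider all $P$ whose covariance eigenvalues after the $d$-th sum to at most $M\sigma^2$. For every $\xi\in(0,1)$, if $n\ge C_\xi d\ln(1/\sigma^2)$ and $M\ge C_\xi d/\sigma^2$, then*

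$$(1-\xi)\frac{\sigma^2}n\le R_{\rm off}(n)\le R_{\rm str}(n)\le(1+\xi)\frac{\sigma^2}n .$$

**Proposition A.6 (Blind masks).** *On $\mathcal P(p)$,*

$$R_{\rm blind}(n)\ge c\,\frac{\#\{m:p_m\ge1/n\}}{n^2}.$$

## Appendix B: Proofs

### B.1 Proof of Theorem A.1

We first express the variance through the errors of the models that pass each level. We then bound those errors, and the number of anchors, by a log-determinant.

If model $i$ reaches level $k$, let $u_{ik}=\|s_i-y_i^{(k)}\|_k^2$. Define

$$V_i=\sum_{k=0}^{T_i-1}\frac{u_{ik}}{N_{k+1}},\qquad U_k=\sum_i\mathbb E\big[\mathbf 1\{T_i>k\}\,u_{ik}\big],\qquad \nu_k=\sum_i\mathbb P(T_i=k),$$

and put $U_{-1}=\operatorname{tr}G$. Thus $\nu_k$ is the expected number of anchors at level $k$.

Draw the random seeds for every model and level in advance. Let $\mathcal F_k$ be generated by the whole matrix $S$, the pools $D_0,\dots,D_k$, and all models' seeds for steps 1 and 2 at levels $0,\dots,k$. By induction over the models, everything computed at those levels is $\mathcal F_k$-measurable. This includes $y_i^{(k)}$ and the event $\{T_i>k\}$. The coins that select the next sample from $D_k$ are independent of $\mathcal F_k$.

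**Lemma B.1.** *Each $\hat\theta_i$ is unbiased, and $\operatorname{Var}(\hat\theta_i)\le G_{ii}/N_0+\mathbb EV_i$.*

*Proof.* Drop the index $i$. Rearranging (2) gives

$$\hat\theta-\theta=(\langle s\rangle_0-\theta)+\sum_{k=0}^K\Delta_k,\qquad \Delta_k=\mathbf 1\{T>k\}\big(\langle s-y^{(k)}\rangle_{k+1}-\langle s-y^{(k)}\rangle_k\big).\tag{6}$$

Condition on $\mathcal F_k$, suppose that $T>k$, and write $v=s-y^{(k)}$.

For $k<K$, we have $\Delta_k=N_k^{-1}\sum\pm(v_j-v_{j'})$, with one independent fair sign for each pair $\{j,j'\}$. This has mean zero. Its variance is

$$N_k^{-2}\sum(v_j-v_{j'})^2\le 2u_k/N_k=u_k/N_{k+1}.$$

For $k=K$, the term $\Delta_K$ is a centered average of $n$ independent draws of $v_j$. It has mean zero and variance at most $u_K/N_{K+1}$.

All earlier terms of (6) are $\mathcal F_k$-measurable. The terms are therefore orthogonal, and their variances add. ∎

**Lemma B.2.** *Let $g$ be concave and nondecreasing on $[0,\infty)$, with $g(0)=0$. After any fixed number of models, $\mathbb E\operatorname{tr}g(\Gamma_k)\le\operatorname{tr}g(G)$.*

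*Proof.* The map $X\mapsto\operatorname{tr}g(X)$ is concave and monotone on positive semidefinite matrices [16, Theorem 2.10].

Let $Z$ be the restriction of $S$ to the columns in $D_k$. A row that reaches level $k$ is added with conditional probability $\pi$ and weight $1/\pi$. Hence $\mathbb E[\Gamma_k\mid S,D_k]\preceq Z^\top Z/N_k$.

The matrix $Z^\top Z/N_k$ has the same nonzero eigenvalues as $ZZ^\top/N_k$. The latter has expectation $G$, because $D_k$ is independent of $S$. Two applications of Jensen's inequality finish the proof. ∎

**Lemma B.3.** *With $\beta=(1+2\delta)/(1-\delta)$, every level satisfies*

$$U_k\le\delta\lambda_k\nu_k\le\beta\lambda_kL(\lambda_k).$$

*Proof.* Consider a model that reaches level $k$ and has error $u$ there. Put $x=u/(\delta\lambda_k)$. Its number of alarms is Poisson with mean $x$, so it passes with probability $e^{-x}$. Since $xe^{-x}\le1-e^{-x}=\pi$, summing over models gives the first inequality.

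For the second, use the value of $\Gamma_k$ on the model's arrival to define

$$\ell=N_k^{-1}s^\top(\Gamma_k+\lambda_kI)^{-1}s,\qquad z=\|\tilde y-Hs\|_k^2 .$$

*Imputation error.* Because $I-H=\lambda_k(\Gamma_k+\lambda_kI)^{-1}$ lies between $0$ and $I$, we have $\|s-Hs\|_k^2\le\lambda_k\ell$.

Over the draws in step 1, $\tilde y$ has mean $Hs$, since $q_j=0$ only when $H_j=0$. The conditional mean of $z$ is therefore

$$\frac1{N_k}\sum_{j:\,0<q_j<1}\Big(\frac1{q_j}-1\Big)\big(s_j-y_j^{(k-1)}\big)^2H_j^\top H_j\le\frac{\delta^2}8\|s-y^{(k-1)}\|_k^2 .$$

For $k\ge1$ and $\mathcal F_{k-1}$-measurable $v$, we have $\mathbb E[\|v\|_k^2\mid\mathcal F_{k-1}]=\|v\|_{k-1}^2$. For $k=0$, we have $\sum_i\mathbb E\|s_i\|_0^2=U_{-1}$. In both cases,

$$\sum_i\mathbb E\big[\mathbf 1\{T_i\ge k\}z_i\big]\le\frac{\delta^2}8U_{k-1}.\tag{7}$$

*Promotion probability.* Let $\kappa=1+1/\delta$. Clipping cannot increase the error, so Young's inequality gives $u\le(1+\delta)\lambda_k\ell+\kappa z$. Since $\pi\le u/(\delta\lambda_k)$,

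$$\pi\le\min\{\pi,\kappa\ell\}+\frac{\kappa z}{\delta\lambda_k}.$$

Also, $\ln(1+t)\ge t/(1+t)$ gives

$$\pi\ln\Big(1+\frac\ell\pi\Big)\ge\frac{\pi\ell}{\pi+\ell}\ge\frac{\min\{\pi,\kappa\ell\}}{\kappa+1},$$

where all three expressions are read as zero if $\pi=0$. Hence

$$\pi\le(\kappa+1)\,\pi\ln\Big(1+\frac\ell\pi\Big)+\frac{\kappa z}{\delta\lambda_k}.\tag{8}$$

*Potential.* By the matrix determinant lemma, a promotion increases $\ln\det(I+\Gamma_k/\lambda_k)$ by exactly $\ln(1+\ell/\pi)$. Thus

$$\sum_i\mathbb E\big[\mathbf 1\{T_i\ge k\}\,\pi_i\ln(1+\ell_i/\pi_i)\big]$$

is the expected final log-determinant, which is at most $L(\lambda_k)$ by Lemma B.2. Sum (8) over the models that reach level $k$, take expectations, and apply (7). This yields

$$\delta\lambda_k\nu_k\le(1+2\delta)\lambda_kL(\lambda_k)+\frac\delta4U_{k-1}.\tag{9}$$

*Induction.* We claim that $U_{k-1}\le4\beta\lambda_kL(\lambda_k)$. For $k=0$, the bound $\mu_m\le M\le\lambda_0$ gives $U_{-1}\le2\lambda_0L(\lambda_0)$. For $k\ge1$, the claim follows from the lemma at level $k-1$, because $\lambda_{k-1}=4\lambda_k$ and $L$ is nonincreasing. Substituting into (9) and using $1+2\delta+\delta\beta=\beta$ completes the induction. ∎

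*Proof of Theorem A.1.* We need two sums over levels:

$$\sum_k\sqrt{\lambda_k}\,L(\lambda_k)\le CW(\lambda),\qquad \sum_k\sum_m\frac{\mu_m}{\mu_m+\lambda_k}\le\frac43L(\lambda).\tag{10}$$

In the first, an eigenvalue $\mu>0$ contributes at most $\sum_k\mu/\sqrt{\lambda_k}\le2\mu/\sqrt\lambda$. Its contribution also equals $\sqrt\mu\sum_kt_k\ln(1+t_k^{-2})$, where $t_k=\sqrt{\lambda_k/\mu}$ is geometric with ratio $1/2$. This is at most $C\sqrt\mu$, since $t\ln(1+t^{-2})\le C\min\{\sqrt t,1/t\}$. The second sum telescopes, because $\ln(1+x)-\ln(1+x/4)\ge\frac34x/(1+x)$.

By Lemma B.1, the total variance is at most

$$\frac{U_{-1}}{N_0}+\sum_i\mathbb EV_i=\frac{U_K}n+\sum_{k=-1}^{K-1}\frac{U_k}{N_{k+1}}.\tag{11}$$

Lemma B.3 bounds $U_K/n$ by $\beta\lambda L(\lambda)/n$, and $\beta\le1+6\delta\le4$. By the claim in its proof, the remaining terms total at most $16\sum_k\lambda_kL(\lambda_k)/N_k$. Since $N_k=N\sqrt{\lambda_k/\lambda}$, (10) now gives (4).

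The expected cost has four parts.

- The final samples cost at most $Mn$.
- Step 1 costs at most $8\delta^{-2}\,\mathbb E\operatorname{tr}H^2\le8\delta^{-2}\,\mathbb E\operatorname{tr}H$ per model and level. Lemma B.2 with $g(x)=x/(x+\lambda_k)$, followed by (10), bounds the total by $11ML(\lambda)/\delta^2$.
- Step 2 costs at most $M\sum_k1/(\delta\lambda_k)\le2M/(\delta\lambda)$.
- Promotions cost at most $\sum_kN_k\nu_k\le4\delta^{-1}\sum_kN_kL(\lambda_k)\le CNW(\lambda)/(\delta\sqrt\lambda)$.

Adding these gives (5). ∎

### B.2 Proof of Theorem A.2

Fix a model and let $t=\pm1/\varepsilon$, so that $|t|\le n/2$. For every $k$,

$$\mathbb E[e^{t\Delta_k}\mid\mathcal F_k]\le\exp\big(t^2\,\mathbf 1\{T>k\}\,u_k/N_{k+1}\big).$$

For $k<K$, this follows from the random-sign representation in Lemma B.1 and $\cosh x\le e^{x^2/2}$. For $k=K$, the variable $t\Delta_K$ is a sum of $n$ independent centered terms of absolute value at most one, and $e^x\le1+x+x^2$ for $|x|\le1$.

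Condition successively on $\mathcal F_K,\dots,\mathcal F_0$ in (6), and apply Hoeffding's lemma to the first term. Since $N_0\ge n^2$,

$$\mathbb E\exp\big(t(\hat\theta-\theta)-V/\varepsilon^2\big)\le e^{t^2/(8N_0)}\le3/2 .$$

Given everything except the additional checks, $Y$ is Poisson with mean $2V/\varepsilon^2$. So $2^{-Y}$ has conditional mean $e^{-V/\varepsilon^2}$, and

$$\mathbb E\big[e^{t(\hat\theta-\theta)}2^{-Y}\big]\le3/2 .$$

By Markov's inequality, $t(\hat\theta-\theta)>Y\ln2+\ln(3/\alpha)$ has probability at most $\alpha/2$. A union bound over the two signs proves coverage.

The expected number of additional checks is at most $2\varepsilon^{-2}(2/N+1/n)\le2n$. Finally, the bound on (11) shows that $\sum_i\mathbb EV_i$ is at most the right side of (4). Under the stated condition, the average of $\mathbb EY$ over models is therefore at most $2$. ∎

### B.3 Two tools for the lower bounds

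**Lemma B.4.** *Let $\psi_1,\psi_2,\dots$ be independent $\operatorname{Beta}(h,h)$ variables. Given these, let $Z_{ij}$ be independent $\operatorname{Bernoulli}(\psi_i)$ bits. An adaptive procedure reveals finitely many bits, $b_i$ of them in row $i$. Let $\mathcal T$ be its transcript, including its seed. For any $\mathcal T$-measurable $x_i\in[0,1]$,*

$$\mathbb E\big[(1-x_i)^2\operatorname{Var}(\psi_i\mid\mathcal T)\big]\ge\frac{\big(\frac h{2h+1}-\frac12\mathbb Ex_i\big)_+^2}{\mathbb Eb_i+2h+1}.$$

*The same holds when $i$ is an independent random index.*

*Proof.* The likelihood of a transcript is a product over the revealed bits. The posterior of $\psi_i$ is therefore a Beta distribution whose parameters sum to $b_i+2h$. If its mean is $\bar\psi_i$, its variance is $v_i/(b_i+2h+1)$, where $v_i=\bar\psi_i(1-\bar\psi_i)\le1/4$.

By this bound on $v_i$ and Jensen's inequality,

$$\mathbb E\sqrt{v_i}\ge2\,\mathbb Ev_i\ge2\,\mathbb E[\psi_i(1-\psi_i)]=\frac h{2h+1}.$$

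Hence $\mathbb E[(1-x_i)\sqrt{v_i}]\ge h/(2h+1)-\mathbb Ex_i/2$. The Cauchy–Schwarz inequality gives the result. ∎

We also use a standard norm bound [17, Theorem 4.4.5]. Suppose that $X$ has at most $M$ rows and columns, and independent centered entries in $[-1,1]$. Then $\|X\|_{\rm op}\le C(2\sqrt M+t)$ with probability at least $1-2e^{-t^2}$. Taking $t^2=8M$ gives an absolute constant $A\ge1$ with

$$\mathbb P\big(\|X\|_{\rm op}^2>AM\big)\le\frac1{1000M}.\tag{12}$$

### B.4 Proof of Theorem A.3

**Upper bound.** Run the ladder with

$$\rho=\max\Big\{\rho_n,\frac r{Mn},\frac r{M^2}\Big\},\qquad\lambda=M\rho,\qquad\delta=\frac12,\qquad N=\big\lceil Mn\sqrt{\rho/r}\big\rceil\ge n .$$

We have $\mu_1\le M$, and rank-one interlacing gives $\mu_{m+1}\le Mp_m$. Also, $\ln(1+1/\rho)\le\sum_m\ln(1+p_m/\rho)$ and $\ln(1+x)\le\sqrt x$. It follows that

$$L(\lambda)\le2\sum_m\ln(1+p_m/\rho)\le2\min\{n,\sqrt{r/\rho}\},\qquad W(\lambda)\le2\sqrt{Mr}.$$

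Since $\lambda\ge1/n$, (5) bounds the expected cost by $CMn$. By (4), the risk is at most

$$8\min\Big\{\rho,\frac{\sqrt{r\rho}}n\Big\}+C\frac r{Mn}.$$

For each of the three possible values of $\rho$, the minimum is at most $\rho_n+r/(Mn)$.

**Bound on $\rho_n$.** Put $\rho'=4(\tau_d+1/M)/n$. In the sum $\sum_m\ln(1+p_m/\rho')$, the terms with $m>d$ total at most $\tau_d/\rho'\le n/4$. If $d\ge1$, concavity bounds the other terms by

$$d\ln\Big(1+\frac{nM}{4d}\Big)\le d\ln M+\frac n4\le\frac{3n}4 .$$

Hence $\rho_n\le\rho'$.

**First lower bound.** Let $J=\lfloor M/2\rfloor$. For $m\le J$, form a group of $M_m=1+\lfloor Mp_m/2\rfloor$ identical models. These groups use at most $M$ rows, and any remaining rows are zero.

On each prompt, group $m$ scores $a_m$ times an independent $\operatorname{Bernoulli}(\psi_m)$ bit, where $a_m^2=Mp_m/(2M_m)\le1$. The group contributes one covariance eigenvalue, which is at most $Mp_m$. Every such distribution therefore lies in $\mathcal P(p)$.

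Give the $\psi_m$ uniform priors, and apply Lemma B.4 with $h=1$ and $x_m=0$. The budget gives $\sum_m\mathbb Eb_m\le Mn$, so the Bayes risk is at least

$$\frac1{18}\sum_{m\le J}\frac{p_m}{\mathbb Eb_m+3}\ge\frac{\big(\sum_{m\le J}\sqrt{p_m}\big)^2}{18(Mn+3J)}\ge\frac r{648\,Mn}.$$

The last step uses $J\ge M/3$ and the monotonicity of $p$.

**Second lower bound.** Assume that $\tau_{6n}>0$, so that $6n<M$. Define

$$Q=\sum_m\min\{p_m,p_{6n}\}\in[\tau_{6n},1],\qquad w_m=\frac{\min\{p_m,p_{6n}\}}Q\le\frac1{6n},\qquad a^2=\frac QA.$$

Draw an $M\times M$ bit matrix $Z$ as in Lemma B.4, with $h=1$. Let $P_Z$ be the following distribution: a prompt has type $m$ with probability $w_m$, and model $i$ then scores $aZ_{im}$.

With $X_{im}=Z_{im}-\psi_i$, we have

$$\operatorname{Cov}(P_Z)\preceq a^2X\operatorname{diag}(w)X^\top .$$

The $m$-th eigenvalue of the right side is at most $a^2\|X\|_{\rm op}^2w_m$. By (12), applied conditionally on $\psi$, we have $P_Z\in\mathcal P(p)$ outside an event of probability at most $1/(1000M)$.

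Reveal the types of all prompts to the evaluator. Each entry that it reads is then a chosen bit of $Z$. Let $i$ be a uniformly random row. Since $b_i\le M$ always, the budget gives $\mathbb Eb_i\le n+1/1000\le2n$.

Let $x_i$ be the total weight of the types revealed in row $i$. Then $x_i\le b_i/(6n)$, so $\mathbb Ex_i\le1/3$. Given $\psi$ and $\mathcal T$, the unrevealed bits of row $i$ have mean $\psi_i$. The law of total variance gives

$$\operatorname{Var}(\theta_i\mid\mathcal T)\ge a^2(1-x_i)^2\operatorname{Var}(\psi_i\mid\mathcal T).$$

By Lemma B.4, the Bayes risk is at least $a^2/(36(2n+3))\ge a^2/(180n)$.

We may clip all estimates to $[0,a]$. The exceptional event then contributes at most $a^2/(1000M)\le a^2/(6000n)$. Some member of $\mathcal P(p)$ therefore has risk at least $ca^2/n\ge c\tau_{6n}/n$. Averaging the two lower bounds finishes the proof. ∎

### B.5 Proof of Corollary A.4

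For a power law, $c_\gamma m^{-\gamma}\le p_m\le m^{-\gamma}$. Thus

$$\sum_m\ln(1+p_m/\rho)\le\int_0^\infty\ln(1+x^{-\gamma}/\rho)\,dx=C_\gamma\rho^{-1/\gamma},$$

and $\rho_n\le C_\gamma n^{-\gamma}$. For the upper bound, apply Theorem A.3 with $\lfloor n/C\rfloor$ in place of $n$. When $n<C$, ordinary sample means suffice.

For the lower bound, if $12n\le M$ then $\tau_{6n}\ge c_\gamma n^{1-\gamma}$. Otherwise, $r\ge M^2p_M$ gives $r/(Mn)\ge c_\gamma n^{-\gamma}$.

For the uniform profile, $r=d$ and $\tau_d=0$, so the same rescaling of Theorem A.3 applies. ∎

### B.6 Proof of Theorem A.5

**Upper bound.** Put $d'=d+1$ and $\Lambda=\ln(1/\sigma^2)>1$. The first $d'$ eigenvalues of $G$ sum to at most $M$. By interlacing, the others sum to at most $M\sigma^2$.

Fix $\delta$, choose $B=B(\delta)\ge1$ with $2+\ln(2B)\le\delta B$, and set $\lambda=M\sigma^2/(Bd'\Lambda)$. By concavity,

$$L(\lambda)\le d'\ln(1+B\Lambda/\sigma^2)+Bd'\Lambda\le(1+\delta)Bd'\Lambda .$$

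Thus $\lambda L(\lambda)\le(1+\delta)M\sigma^2$. Since $\sigma^2\Lambda\le1$, we also have

$$W(\lambda)\le\overline W:=\sqrt{d'M}+\frac{M\sigma^2}{\sqrt\lambda}\le C_\delta\sqrt{dM}.$$

Run the ladder with final sample size $n'=\lfloor n/(1+\delta)\rfloor$ and

$$N=\Big\lceil\frac{n'\sqrt\lambda\,\overline W}{\delta M\sigma^2}\Big\rceil\ge n'.$$

By (4), the risk is at most $(1+C\delta)\sigma^2/n'$. By (5), the expected cost is at most

$$Mn'+C_\delta\Big(Md\Lambda+\frac{d\Lambda}{\sigma^2}+\frac{n'd}{\sigma^2}\Big).$$

Choose $\delta$ small in terms of $\xi$, and then $C_\xi$ large. The cost is then at most $Mn$, and the risk is at most $(1+\xi)\sigma^2/n$.

**Lower bound.** Let the score of model $i$ on prompt $j$ be $2\sigma Z_{ij}$, with $Z$ as in Lemma B.4. Given $\psi$, the covariance has trace at most $M\sigma^2$, so the distribution belongs to the class. Applying the lemma to a uniformly random row bounds the Bayes risk below by

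$$\Big(\frac{2h}{2h+1}\Big)^2\frac{\sigma^2}{n+2h+1}.$$

With $h=\sqrt n$ and $n\ge C_\xi$, this is at least $(1-\xi)\sigma^2/n$. ∎

### B.7 Proof of Proposition A.6

Let $d=\#\{m:p_m\ge1/n\}\le\min\{n,M\}$, and assume that $d\ge1$. Let $Z$ be an $M\times d$ matrix of independent fair bits, and put $a^2=1/A$.

A prompt has each of the types $1,\dots,d$ with probability $1/(2n)$, and otherwise has type $0$. Model $i$ scores $aZ_{im}$ on type $m\ge1$, and $a/2$ on type $0$.

With $X_{im}=Z_{im}-1/2$, the covariance is at most $a^2XX^\top/(2n)$, which has rank at most $d$. Outside the event in (12), its norm is at most $M/n\le Mp_d$. The distribution then belongs to $\mathcal P(p)$.

Reveal all prompt types after the mask is chosen. The mask is independent of the types, so an average row reads at most $n\cdot d/(2n)=d/2$ entries of nonzero type in expectation. At least $d/2$ of its bits therefore remain unseen in expectation. Each unseen bit independently contributes $a^2/(16n^2)$ to the posterior variance of $\theta_i$. The Bayes risk is thus at least $a^2d/(32n^2)$.

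Every $\theta_i$ lies in a known interval of length $ad/(2n)$, and we may clip the estimates to it. The exceptional event then contributes at most

$$\frac{a^2d^2}{4n^2}\cdot\frac1{1000M}\le\frac{a^2d}{4000\,n^2}.$$

Subtracting this leaves a member of $\mathcal P(p)$ with risk at least $cd/n^2$. ∎
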